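\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1.00in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\cO}{\mathcal O}
\newcommand{\cG}{\mathcal G}
\newcommand{\D}{\mathrm D}
\renewcommand{\d}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Cube-Root Fluctuations in Stackelberg Games\\ with a Splitting Population of Followers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the exact solution of a Stackelberg game of $N$ cooperating, interacting followers with its mean-field solution, which is assumed to be unique and nondegenerate. The data are smooth and periodic, and the initial states are independent samples from a bounded density. Suppose that the followers split along a surface which the leader can move and across which the leader's marginal cost jumps. Then, in any dimension, the optimal leader control converges at the exact rate $N^{-1/3}$ with a non-Gaussian limit law, and the mean-field control has regret of exact order $N^{-2/3}$. Without splitting, these errors are $O(N^{-1/2})$ and $O(N^{-1})$. For non-interacting followers, the upper bounds $N^{-1/3}$ and $N^{-2/3}$ hold for any splitting set under a quadratic growth condition. An example exhibits both regimes.
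\end{abstract}

\section{Introduction}

In a Stackelberg game a leader commits to a control and the followers respond optimally. If there are many followers, it is customary to replace them by a density. Herty, Steffensen, and Th\"unen~\cite{HST} study this step for cooperating followers with deterministic, interacting dynamics. They show formally that, under a zero variance condition on the costates, the limit may be taken before, between, or after the two levels of optimization.

In their model without interaction, the followers' control solves a Burgers-type equation backwards in time. Their test problem has a concave follower cost, and the computed population moves off in two directions. For such costs the equation can develop a shock, so that followers with almost the same initial state choose very different paths. We ask how far the two orders of operation are apart in this case. How much does the optimal control for $N$ followers differ from the mean-field control, and how much does the leader lose by using the latter?

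The available results suggest the scale of the central limit theorem. Mean-field strategies form $O(N^{-1/2})$-approximate equilibria in linear-quadratic Stackelberg games~\cite{MB}. For nonlinear stochastic games, dimension-dependent upper bounds are given in~\cite{BHWY}, with $N^{-1/2}$ for coefficients that are linear in the measure. Convergence of exact equilibria is shown for a reinsurance model in~\cite{HK}. With a single level of optimization, qualitative convergence is known for deterministic dynamics~\cite{FLOS}. In the diffusive case the values converge at rate $1/N$ near a unique and stable optimum~\cite{CJMS}, and slower rates are sharp for costs that are only Lipschitz~\cite{Munoz}. Gaussian fluctuations of Nash equilibria are obtained in~\cite{DLR}.

We show that a second level of optimization can change the scale, even for smooth data and a unique, stable mean-field solution. We work on the torus with independent initial states, under the uniqueness and nondegeneracy assumptions (A1)--(A3) of Section~\ref{Sec:3}. Theorem~\ref{Th:Main} identifies the limit laws of the leader's control at the scale $N^{-1/3}$ and of the regret at the scale $N^{-2/3}$. They are nontrivial whenever an explicit integral over the shock is nonzero. In that case, no control chosen without knowledge of the initial states has an asymptotically smaller expected regret than the mean-field control. For non-interacting followers, Theorem~\ref{Th:Upper} gives the upper bounds under quadratic growth alone. We are not aware of an earlier cube-root law for a mean-field Stackelberg game.

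Cube-root asymptotics are due to Chernoff~\cite{Chernoff} and, in general form, to Kim and Pollard~\cite{KP}, whose scheme of proof we follow. A static relative of our result is the estimation of a monopoly price from sampled buyers~\cite{Prasad,Segal}. There the parameter is finite-dimensional and the criterion is a sum of independent terms. Here the parameter is a function, and the criterion is defined through the global minimizers of a coupled nonconvex problem for $N$ paths. Our main tool for this is an $L^1$-Lipschitz estimate for sets of global minimizers, Lemma~\ref{Lem:Env}.

Section~\ref{Sec:2} treats the follower level. Section~\ref{Sec:3} states and proves the results on the game. In Section~\ref{Sec:4} all assumptions are verified for a periodic version of the test problem of~\cite{HST}. The results that we quote from empirical process theory are stated in Appendix~\ref{App}.

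\section{Single Level Problems}\label{Sec:2}

The state space is $\T=\R^d/(2\pi\mathbb Z)^d$, with distance written $|x-x'|$. Functions on $\T$ are identified with periodic functions on $\R^d$. The leader's control $v$ lies in $\cU=L^2(0,T;\R^{n_L})$. Given $v$ and $\gamma>0$, the followers solve:
\begin{equation}\label{Eq:Foll}
\begin{split}
\min_{w}&\ \frac1N\sum_{i=1}^N\int_0^T\Big[F(\xi_i,v)+\frac\gamma2|w_i|^2\Big]\d t\\
\text{s.t.}&\ \dot\xi_i=\frac1N\sum_{j=1}^NK(\xi_i,\xi_j)+w_i,\quad \xi_i(0)=x_i,\quad i=1,\dots,N.
\end{split}
\end{equation}
Here $F(\xi,v)=F_0(\xi)+v\cdot F_1(\xi)$. The functions $F_0$, $F_1$, $K$ and the moment $\tilde m:\T\to\R^n$ are $C^\infty$. Up to a term depending on $v$ only, this includes the costs $\pm\frac12|\tilde m(\xi)-v|^2$. It also includes the kernels $K(\xi,\xi')=P(\xi,\xi')(\xi'-\xi)$ of~\cite{HST} if $P$ is smooth with range less than $\pi$. We fix a bounded probability density $\rho$ on $\T$ and write $\mu_N=\frac1N\sum_i\delta_{x_i}$.

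\subsection{Single Follower System}

Put $r=6d+1$. A \emph{field} is an element $z=(b,c,m)$ of the Banach space
\[
Z=C\big([0,T];\,C^{r+2}(\T;\R^d)\times C^{r+2}(\T)\times\R^n\big).
\]
Let $\cX=\cU\times Z$, and let $\cB\subset\cX$ be a closed ball. Constants $C$ may depend on the data and on $\cB$, but not on $N$. For $\phi=(v,z)\in\cX$, a single follower minimizes
\[
A_\phi(\xi)=\int_0^T\Big[F(\xi,v)+c(t,\xi)+\frac\gamma2|\dot\xi-b(t,\xi)|^2\Big]\d t
\]
over $H^1$ paths with $\xi(0)=x$. Minimizers exist by the direct method, and each of them solves, for some $y\in\T$:
\begin{equation}\label{Eq:Ham}
\dot X=b(t,X)-\frac\psi\gamma,\quad
\dot\psi=-\nabla F(X,v)-\nabla c(t,X)-\D b(t,X)^\top\psi,\quad X(T)=y,\quad\psi(T)=0.
\end{equation}
We label the solutions by $y$ and write $x_\phi(y)=X(0)$ and $p_\phi(y)=\psi(0)$. Let $M(x,\phi)$ be the set of labels of the global minimizers starting at $x$, and let $x\mapsto y(x,\phi)\in M(x,\phi)$ be a Borel selection.

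The right-hand side of~\eqref{Eq:Ham} is $C^{r+1}$ in the state and affine in $\phi$. Hence $(y,\phi)\mapsto(X,\psi)\in C([0,T])$ is $C^{r+1}$, and by Gronwall's lemma $\psi$ and all these derivatives are bounded on $\T\times\cB$. Solving~\eqref{Eq:Ham} forwards in time gives, for $\phi\in\cB$:
\begin{equation}\label{Eq:Inj}
|y-y'|\le C\big(|x_\phi(y)-x_\phi(y')|+|p_\phi(y)-p_\phi(y')|\big).
\end{equation}

To reduce the problem to finite dimensions, we translate the path with label $y$ to the starting point $x$ and penalize the translation:
\[
f_\phi(x,y)=A_\phi\big(X+x-x_\phi(y)\big)+\sum_{k=1}^d\big(1-\cos(x-x_\phi(y))_k\big).
\]
The optimal value is then $u_\phi(x)=\min_yf_\phi(x,y)$, and the minimum is attained exactly on $M(x,\phi)$. At $x=x_\phi(y)$ we have $\nabla_xf_\phi=-\int_0^T\dot\psi\d t=p_\phi(y)$. Set
\[
\Theta_\phi(x,y)=\big(f_\phi(x,y),\,x_\phi(y)-y,\,p_\phi(y)\big),\qquad
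\dist(\phi,\phi')=\|\Theta_\phi-\Theta_{\phi'}\|_{C^1(\T\times\T)},
\]
where $x_\phi(y)-y=-\int_0^T\dot X\d t$. The map $\Theta$ is jointly $C^{r+1}$ with bounded derivatives for $\phi\in\cB$. Therefore $\|\Theta_\phi-\Theta_{\phi'}\|_{C^r}\le C\|\phi-\phi'\|$, and fact (P1) of the appendix yields for $0<s\le1$:
\begin{equation}\label{Eq:Net}
\text{a subset of $\cB$ of diameter at most $2\delta$ has an $s\delta$-net for $\dist$ of size at most }\exp(Cs^{-1/3}).
\end{equation}

\begin{lemma}[Stability of Minimizers]\label{Lem:Env}
For $\phi\in\cB$ and $\delta>0$ there is a Borel function $E_\delta(\cdot,\phi)$ with
\[
0\le E_\delta\le\operatorname{diam}\T,\qquad\int_\T E_\delta(x,\phi)\d x\le C\delta,
\]
such that $|y-y'|\le E_\delta(x,\phi)$ whenever $y\in M(x,\phi)$, $y'\in M(x,\phi')$, $\phi'\in\cB$, and $\dist(\phi,\phi')\le\delta$.
\end{lemma}

One function controls all perturbations at once, and nothing is assumed about the shocks. Taking $\phi'=\phi$ and $\delta\to0$ shows that $M(x,\phi)$ is a single point for almost every $x$.

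\subsection{Interacting Follower System}

Let $Q$ be a probability measure on paths with finite mean kinetic energy. Its field $z=(b,c,m)$ and its costates are defined by:
\begin{gather*}
b(t,x)=\int K(x,\xi(t))\d Q,\qquad \psi_\xi=-\gamma\big(\dot\xi-b(t,\xi)\big),\\
c(t,x)=\int\psi_\xi(t)\cdot K(\xi(t),x)\d Q,\qquad m(t)=\int\tilde m(\xi(t))\d Q.
\end{gather*}
Its cost is $\mathcal A(Q;v)=\int\!\int_0^T[F(\xi,v)+|\psi_\xi|^2/(2\gamma)]\d t\d Q$. Problem~\eqref{Eq:Foll} minimizes $\mathcal A$ over empirical measures of $N$ paths starting at $x_1,\dots,x_N$. Global minimizers exist, and we call them \emph{$N$-responses} to $v$. A \emph{mean-field response} is a minimizer among all $Q$ with initial law $\rho$.

The contribution of one solution of~\eqref{Eq:Ham} to the field, and its average over optimal followers, are:
\[
\Gamma(y,\phi)=\big(K(\cdot,X),\ \psi\cdot K(X,\cdot),\ \tilde m(X)\big)\in Z,\qquad
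\bar\Gamma(\phi)=\int_\T\Gamma(y(x,\phi),\phi)\rho(x)\d x.
\]
The map $\Gamma$ is $C^{r+1}$ with bounded derivatives on $\T\times\cB$.

\begin{lemma}[Responses]\label{Lem:Resp}
For $v$ in a bounded set, the fields of all responses are bounded in $Z$, and the following holds.
\begin{enumerate}
\item[(a)] For an $N$-response with field $z$ and $\phi=(v,z)$, there are $\phi_i\in\cX$ and $y_i\in M(x_i,\phi_i)$ such that $\|\phi_i-\phi\|\le C_1/N$ and $z=\frac1N\sum_i\Gamma(y_i,\phi_i)$.
\item[(b)] A mean-field response is determined by $v$ and its field $z$, and $z=\bar\Gamma(v,z)$.
\item[(c)] Let $\mu_N\to\rho$ and $v_N\to v$ weakly along a sequence $N\to\infty$. Then the fields of any $N$-responses to $v_N$ have a subsequence which converges in $Z$ to the field of a mean-field response to $v$.
\end{enumerate}
\end{lemma}

Now let $x_1,x_2,\dots$ be independent with density $\rho$. Let $\pi_N(\phi)$ be the image of the signed measure $\mu_N-\rho$ under $y(\cdot,\phi)$, and let $\|\cdot\|_*$ be the norm dual to $C^r(\T)$. Define
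\[
e_N=\frac1N+\sup\frac1N\sum_{i=1}^N|y_i-y(x_i,\phi)|,\qquad U_N=e_N+\sup_{\phi\in\cB}\|\pi_N(\phi)\|_*,
\]
where the first supremum is over $\phi,\phi_i\in\cB$ with $\|\phi_i-\phi\|\le C_1/N$ and $y_i\in M(x_i,\phi_i)$. Suprema are replaced by their measurable covers where necessary.

\begin{lemma}[Sampling Error]\label{Lem:Samp}
For $\phi^*\in\cB$ and $\delta>0$:
\begin{equation}\label{Eq:Mod}
\E\sup_{\phi\in\cB,\ \|\phi-\phi^*\|\le\delta}\|\pi_N(\phi)-\pi_N(\phi^*)\|_*^2\le\frac{C\delta}N.
\end{equation}
Moreover, $\E e_N^2\le CN^{-3/2}$ and $\E U_N^2\le C/N$.
\end{lemma}

\subsection{Proof of Lemma~\ref{Lem:Env}}

We write $u,f$ for $u_\phi,f_\phi$ and $u',f'$ for $u_{\phi'},f_{\phi'}$. Let $\Lambda$ bound $\D_x^2f_\phi$ for all $\phi\in\cB$. For $y\in M(x,\phi)$ and all $\hat x\in\R^d$:
\begin{equation}\label{Eq:Semi}
u(\hat x)\le f(\hat x,y)\le u(x)+p_\phi(y)\cdot(\hat x-x)+\frac\Lambda2|\hat x-x|^2,
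\end{equation}
and likewise for $u'$.

\paragraph{Variation of the Initial State}
By~\eqref{Eq:Semi}, the function $\tilde u=\frac\Lambda2|\cdot|^2-u$ is convex, with subgradient $\Lambda x-p_\phi(y)$ at $x$. Its Laplacian is a nonnegative periodic measure of mass $d\Lambda(2\pi)^d$ per cell. On concentric balls we have, with the infimum taken over affine functions $l$:
\[
\operatorname{diam}\partial\tilde u(\bar B_s)\le Cs^{-d-1}\inf_l\|\tilde u-l\|_{L^1(B_{4s})}\le Cs^{1-d}|\D^2\tilde u|(B_{4s})\le Cs^{1-d}\Delta\tilde u(B_{4s}).
\]
The first step is the interior gradient bound for convex functions, and the second is Poincar\'e's inequality applied twice. An estimate of this type is used in~\cite{CDM}. By~\eqref{Eq:Inj}, the union of the sets $M(\hat x,\phi)$ over $|\hat x-x|\le s$ has diameter at most
\[
\omega(x,s)=C\big(s+s^{1-d}\Delta\tilde u(B_{4s}(x))\big).
\]
Fubini's theorem gives $\int_\T\omega(x,s)\d x\le Cs$ for every $s>0$.

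\paragraph{Variation of the Parameter}
Put $x^0=x$ and take $y_0\in M(x^0,\phi)$ and $y_0'\in M(x^0,\phi')$. We abbreviate $p_j=p_\phi(y_j)$ and $p_j'=p_{\phi'}(y_j')$. Choose a unit vector $\nu$ with $(p_0-p_0')\cdot\nu=|p_0-p_0'|$. Let $x^1=x^0+s\nu$, and take $y_1\in M(x^1,\phi)$ and $y_1'\in M(x^1,\phi')$. We add~\eqref{Eq:Semi} for $u'$ at $x^0$ and for $u$ at $x^1$:
\begin{align*}
s(p_1-p_0')\cdot\nu&\le(u'-u)(x^0)-(u'-u)(x^1)+\Lambda s^2\\
&\le(f'-f)(x^0,y_0)-(f'-f)(x^1,y_1')+\Lambda s^2\\
&\le C\delta\big(s+|y_0-y_1|+|y_1-y_1'|\big)+\Lambda s^2.
\end{align*}
We also have $|p_0-p_1|\le C|y_0-y_1|$. Since $x_\phi(y_0)=x_{\phi'}(y_0')$, inequality~\eqref{Eq:Inj} gives $|y_0-y_0'|\le C(|p_0-p_0'|+\delta)$. Together:
\[
|y_0-y_0'|\le C\big(\delta+s+|y_0-y_1|\big)+C_0\frac\delta s\big(|y_0-y_1|+|y_1-y_1'|\big).
\]
With $s=2C_0\delta$ this becomes
\[
|y_0-y_0'|\le C\big(\delta+|y_0-y_1|\big)+\tfrac12|y_1-y_1'|.
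\]
We repeat the construction from $(x^1,y_1,y_1')$, and so on. Then $|x^j-x|\le js$, so that $|y_j-y_{j+1}|\le\omega(x,(j+1)s)$. As $\T$ is bounded, we obtain:
\[
|y_0-y_0'|\le C\delta+C\sum_{j\ge0}2^{-j}\omega\big(x,(j+1)s\big).
\]
The right-hand side does not depend on $\phi'$ and has integral at most $C\delta$. Its minimum with $\operatorname{diam}\T$ is the required function. \qed

\subsection{Proof of Lemma~\ref{Lem:Resp}}

\emph{a)} The Euler--Lagrange equations of~\eqref{Eq:Foll} state that each pair $(\xi_i,\psi_i)$, with $\psi_i=-\gamma w_i$, solves~\eqref{Eq:Ham} for $\phi=(v,z)$. Thus $|\dot\psi_i|\le C(1+|v|+\max_j|\psi_j|)$. Gronwall's lemma bounds the pairs in $H^1$, and hence $z$ in $Z$.

Keep the paths $\xi_j$, $j\ne i$, fixed and replace $\xi_i$ by another path $\xi$ starting at $x_i$. This changes $w_j$ by $-\frac1N(K(\xi_j,\xi)-K(\xi_j,\xi_i))$. Expanding the squares, we find that $N$ times the cost equals $A_{\phi_i}(\xi)$ plus a constant, where $\phi_i=(v,b_i,c_i,m)$ and:
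\begin{align*}
b_i(t,x)&=b(t,x)+\frac1N\big(K(x,x)-K(x,\xi_i)\big),\\
c_i(t,x)&=c(t,x)-\frac1N\psi_i\cdot K(\xi_i,x)+\frac\gamma{2N^2}\sum_{j\ne i}|K(\xi_j,x)-K(\xi_j,\xi_i)|^2.
\end{align*}
So $\|\phi_i-\phi\|\le C_1/N$, and $\xi_i$ is a global minimizer of $A_{\phi_i}$. Its costate in this problem is again $\psi_i$, because $b_i(t,\xi_i)=b(t,\xi_i)$. The claim follows with $y_i=\xi_i(T)$.

\emph{b)} Let $Q$ be a mean-field response. At first $c$ is only square integrable in time, which is enough to define $A_\phi$. For a competitor $Q'$, the derivative of $\mathcal A((1-s)Q+sQ';v)$ at $s=0$ equals $\int A_\phi\d(Q'-Q)$, and it is nonnegative. Let $\chi\in H^1$ with $\chi(0)=0$, and obtain $Q'$ from $Q$ by replacing $\xi$ with $\xi+\chi$ whenever this lowers $A_\phi$. Using a countable dense set of such $\chi$, we see that $Q$-almost every path minimizes $A_\phi$ for its initial state. These paths solve~\eqref{Eq:Ham}. As in a), the costates are bounded in $H^1$, so $z$ belongs to $Z$ and is bounded. By Lemma~\ref{Lem:Env} the minimizer is unique for almost every initial state, which proves (b).

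\emph{c)} The pairs $(\xi_i,\psi_i)$ lie in a fixed compact subset of $C([0,T];\T\times\R^d)$. Along a subsequence their empirical measures converge weakly. Then the fields converge in $Z$, and the relation $\dot\xi=b(t,\xi)-\psi/\gamma$ passes to the limit. So the limit field is the field of the limit law $Q$ of the paths, and the costs converge to $\mathcal A(Q;v)$.

Let $Q'$ be a competitor. By the law of large numbers there are paths $\xi_1',\xi_2',\dots$ whose empirical measures converge weakly to $Q'$ and for which the averages of $\int_0^T|\dot\xi_i'-b_{Q'}(t,\xi_i')|^2\d t$ converge to their $Q'$-mean. Relabel the first $N$ of them so that $\frac1N\sum_i|\xi_i'(0)-x_i|\to0$, and translate $\xi_i'$ to start at $x_i$. These are competitors in~\eqref{Eq:Foll}. Their drifts converge uniformly to $b_{Q'}$, so their costs converge to $\mathcal A(Q';v)$. Hence $\mathcal A(Q;v)\le\mathcal A(Q';v)$. \qed

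\subsection{Proof of Lemma~\ref{Lem:Samp}}

Let $\mathcal F_\delta$ be the class of functions
\[
G_{g,\phi}(x)=g(y(x,\phi))-g(y(x,\phi^*)),\qquad\|g\|_{C^r}\le1,\quad\phi\in\cB,\quad\|\phi-\phi^*\|\le\delta.
\]
It has the envelope $CE_{C\delta}(\cdot,\phi^*)$. Since $E_\delta$ and $\rho$ are bounded, $\|E_\delta\|_{L^2(\rho)}\le C\sqrt\delta$. For $0<s\le1$, choose $g'$ from an $s$-net in $C^1$ and $\phi'$ from an $s^2\delta$-net for $\dist$. By (P1) and~\eqref{Eq:Net}, at most $\exp(Cs^{-2/3})$ pairs are needed, and:
\[
|G_{g,\phi}-G_{g',\phi'}|\le CsE_{C\delta}(\cdot,\phi^*)+CE_{s^2\delta}(\cdot,\phi').
\]
The right-hand side has norm at most $Cs\sqrt\delta$ in $L^2(\rho)$. So $\mathcal F_\delta$ satisfies the hypotheses of (P2) with $\theta=C\sqrt\delta$, and~\eqref{Eq:Mod} follows.

Next, take an $N^{-3/4}$-net $(\phi^l)$ of $\cB$ with at most $\exp(CN^{1/4})$ elements. The parameters $\phi,\phi_1,\dots,\phi_N$ in the definition of $e_N$ all lie within $CN^{-3/4}$ of one $\phi^l$. Therefore:
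\[
Ne_N\le1+2\max_l\sigma_l,\qquad\sigma_l=\sum_{i=1}^NE_{CN^{-3/4}}(x_i,\phi^l).
\]
The summands are independent and bounded, with mean at most $CN^{-3/4}$. Hence $\E e^{\sigma_l}\le\exp(CN^{1/4})$, and summing over $l$ gives $\Prob(\max_l\sigma_l>CN^{1/4}+t)\le e^{-t}$. This proves the bound on $e_N$.

Finally, each Fourier coefficient of $\pi_N(\phi^*)$ is centered with variance at most $1/N$. Since $r>d/2$, we get $\E\|\pi_N(\phi^*)\|_*^2\le C/N$. Together with~\eqref{Eq:Mod} for $\delta=\operatorname{diam}\cB$, this bounds $U_N$. \qed

\section{Stackelberg Game}\label{Sec:3}

For $\beta>0$ and smooth functions $L_0,L_1$, the cost of the leader is:
\[
L(v,z)=\int_0^T\Big[\frac\beta2|v|^2+v\cdot L_1(t,m)+L_0(t,m)\Big]\d t.
\]
Let $J_N(v)$ be the value of $L$ at $v$ and the field of an $N$-response to $v$. If there are several responses, the choice may be optimistic, pessimistic, or made by any other rule. Since $J_N$ can be discontinuous, its infimum need not be attained. We set
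\[
V_N=\inf_{v\in\cU}J_N(v),\qquad\text{and choose any $v_N$ with }J_N(v_N)\le V_N+\frac1N.
\]
Let $\phi_N=(v_N,z_N)$ include the field of the chosen response. The choices are assumed to make $J_N(v)$, $V_N$, and $\phi_N$ measurable. All further assumptions concern the mean-field game.

\begin{enumerate}
\item[(A1)] Among the pairs $(v,z)$ in which $z$ is the field of a mean-field response to $v$, the cost $L$ has a unique minimizer $\phi^*=(v^*,z^*)$. The mean-field response to $v^*$ is unique.
\item[(A2)] For each $x\in\supp\rho$, the matrices $\D x_{\phi^*}(y)$, $y\in M(x,\phi^*)$, are invertible, and the costates $p_{\phi^*}(y)$, $y\in M(x,\phi^*)$, are affinely independent. The density $\rho$ is $C^2$ near the \emph{splitting set}
\[
\Sigma=\{x\in\supp\rho:\ M(x,\phi^*)\text{ has more than one point}\}.
\]
\end{enumerate}
We write $V=L(\phi^*)$. Assumption (A2) excludes conjugate points and allows transversal junctions of shocks. For two minimizers, affine independence is automatic by~\eqref{Eq:Inj}. Step~1 below shows that (A2) makes $\bar\Gamma$ of class $C^2$ near $\phi^*$. This gives a meaning to the last assumption.
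\begin{enumerate}
\item[(A3)] The operator $I-\D_z\bar\Gamma(\phi^*)$ is invertible on $Z$, so that $z=\bar\Gamma(v,z)+\zeta$ has a local $C^2$ solution $z=\mathsf z(v,\zeta)$ with $\mathsf z(v^*,0)=z^*$. The Hessian $H$ of $J(v)=L(v,\mathsf z(v,0))$ at $v^*$ is coercive on $\cU$.
\end{enumerate}

We define the sensitivity $S$, the multiplier $\lambda\in Z^*$, and the leader's marginal cost $\ell$ of a follower with label $y$:
\[
Sh=\big(h,\D_v\mathsf z(v^*,0)h\big),\qquad
\lambda=\D_zL(\phi^*)\big(I-\D_z\bar\Gamma(\phi^*)\big)^{-1},\qquad
\ell(y)=\langle\lambda,\Gamma(y,\phi^*)\rangle.
\]
The derivative of this follower's own cost at $\phi^*$ in the direction $\eta=(h,\hat b,\hat c,\hat m)\in\cX$ is:
\[
a(y,\eta)=\int_0^T\big[h\cdot F_1(X)+\hat c(t,X)+\psi\cdot\hat b(t,X)\big]\d t.
\]
At $\mathcal H^{d-1}$-almost every point of $\Sigma$ there are exactly two labels $y^\pm$, see Step~1. We write $[g]=g(y^+)-g(y^-)$ and define a seminorm on $\cU$ by:
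\begin{equation}\label{Eq:Sigma}
\sigma(h)=\int_\Sigma\frac{[\ell]^2}{|[p_{\phi^*}]|}\,\big|[a(\cdot,Sh)]\big|\,\rho\d\mathcal H^{d-1}.
\end{equation}

\begin{theorem}\label{Th:Main}
Assume (A1)--(A3). There is a continuous centered Gaussian process $W$ on $\cU$ with $W(0)=0$ and $\E|W(h)-W(h')|^2=\sigma(h-h')$. Almost surely,
\[
\Xi(h)=\tfrac12\langle Hh,h\rangle+W(h)
\]
has a unique minimizer $\hat h$. With $\cG=-\Xi(\hat h)$, the following holds as $N\to\infty$.
\begin{enumerate}
\item[(a)] In distribution, $N^{1/3}(\phi_N-\phi^*)\to S\hat h$ in $\cX$. In particular $N^{1/3}(v_N-v^*)\to\hat h$ in $\cU$. The regret satisfies $N^{2/3}(J_N(v^*)-V_N)\to\cG$ in distribution.
\item[(b)] We have $\E\cG<\infty$ and:
\[
\E\inf_vJ_N(v)=V-N^{-2/3}\,\E\cG+o(N^{-2/3}),\qquad\inf_v\E J_N(v)=V+o(N^{-2/3}).
\]
\item[(c)] If $\sigma\not\equiv0$, then $\cG>0$ and $\hat h\ne0$ almost surely, and $\hat h$ is not Gaussian.
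\item[(d)] If $\Sigma=\emptyset$, then $\E\|v_N-v^*\|^2+\E[J_N(v^*)-V_N]+|\E V_N-V|\le C/N$.
\end{enumerate}
\end{theorem}

For $K=0$ the mean-field response to every $v$ is unique, by Lemma~\ref{Lem:Resp}. The leader's mean-field cost $J(v)$ is then defined on all of $\cU$, and the upper bound needs no condition on $\Sigma$.

\begin{theorem}\label{Th:Upper}
Let $K=0$ and let $\rho$ be any bounded density. Suppose that $J(v)\ge J(v^*)+\vartheta\|v-v^*\|^2$ for some $v^*$, some $\vartheta>0$, and all $v\in\cU$. Then, with $V=J(v^*)$:
\begin{equation}\label{Eq:Upper}
\E\|v_N-v^*\|^2+\E[J_N(v^*)-V_N]+|\E V_N-V|\le CN^{-2/3}.
\end{equation}
\end{theorem}

The exponents have a simple heuristic explanation. A change of size $\delta$ in the control moves the shock past about $N\delta$ followers, and this number fluctuates by $\sqrt{N\delta}$. Each of them switches paths and changes the leader's cost by $\pm[\ell]/N$. The leader can thus gain $\sqrt{\delta/N}$ at a mean-field cost of $\delta^2$, and the two balance at $\delta=N^{-1/3}$. By (b), the quantity $N^{-2/3}\E\cG$ is the value to the leader of knowing the initial states.

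The limit is explicit if $d=1$, $\Sigma$ is one point, and $\sigma\not\equiv0$. Then $\sigma(h)=|\langle\alpha,h\rangle|$ for some $\alpha\in\cU$, and $W$ is a two-sided Brownian motion evaluated at $\langle\alpha,h\rangle$. Put $q=\langle\alpha,H^{-1}\alpha\rangle$. On $\{\langle\alpha,h\rangle=s\}$ the quadratic term has the minimum $s^2/(2q)$, attained at $sH^{-1}\alpha/q$. Brownian scaling gives, for a standard two-sided Brownian motion $\mathsf B$:
\begin{equation}\label{Eq:Chernoff}
\hat h=\Big(\frac4q\Big)^{1/3}\Big(\operatorname*{argmax}_{s\in\R}\{\mathsf B(s)-s^2\}\Big)H^{-1}\alpha,\qquad
\cG=(2q)^{1/3}\max_{s\in\R}\{\mathsf B(s)-s^2\}.
\end{equation}
So the control fluctuates along a single time profile, with an amplitude that has Chernoff's distribution.

\subsection{Proof of Theorem~\ref{Th:Main}}

Steps 1--3 establish the rate. Steps 4 and 5 construct the limit problem, and Step~6 passes to the limit. Throughout, $\eps=N^{-1/3}$.

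The moments $m$ of all responses are uniformly bounded. Hence there is $R_0$ such that every control with $\|v\|>R_0$ costs more than $\max\{J_N(0),V\}+1$. We let $\cB$ be a ball around $\phi^*$ containing all $\phi$ and $\phi_i$ of Lemma~\ref{Lem:Resp} with $\|v\|\le R_0+1$.

\medskip
\emph{Step 1.} We describe the minimizers near $\phi^*$, using only (A2). Let $\bar x\in\supp\rho$ have $k+1$ minimizers, so that $k\le d$. The implicit function theorem, applied to $x_\phi(y)=x$, continues their labels to $C^{r+1}$ branches $y_0(x,\phi),\dots,y_k(x,\phi)$. Put $u_j(x,\phi)=f_\phi(x,y_j(x,\phi))$. The map $M$ is upper semicontinuous, since $f$ is continuous and $\T$ is compact. So near $(\bar x,\phi^*)$, the set $M(x,\phi)$ consists of those $y_j$ for which $u_j$ is smallest. The paths are stationary, and therefore:
\begin{equation}\label{Eq:Branch}
\nabla_xu_j=p_\phi(y_j),\qquad\D_\phi u_j(x,\phi^*)\eta=a(y_j,\eta).
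\end{equation}
By affine independence, the functions $u_1-u_0,\dots,u_k-u_0$ and $d-k$ fixed linear functions of $x$ form local coordinates $s=\chi_\phi(x)$. In these coordinates, branch $j$ is optimal on a polyhedral cone $C_j$ which does not depend on $\phi$. In particular, triple ties have codimension two.

Cover $\supp\rho$ by finitely many such charts, and let $\varphi$ belong to a subordinate smooth partition of unity. If $k=0$, the contribution $\int\varphi\rho\,\Gamma(y_0,\phi)\d x$ to $\bar\Gamma$ is $C^2$ in $\phi$. If $k\ge1$, we may assume that $\rho$ is $C^2$ on the chart, and the contribution is:
\[
\sum_{j=0}^k\int_{C_j}\big(\varphi\rho\,\Gamma(y_j,\phi)\big)\big(\chi_\phi^{-1}(s)\big)\,|\det\D\chi_\phi^{-1}(s)|\d s.
\]
This is $C^2$ in $\phi$ as well. Hence $\bar\Gamma$ is $C^2$ near $\phi^*$.

\medskip
\emph{Step 2.} We localize the leader's problem. For $\phi=(v,z)$ put $\zeta=z-\bar\Gamma(\phi)$. By (A3) and Taylor's formula, there is a closed neighborhood $\cO$ of $\phi^*$ on which $z=\mathsf z(v,\zeta)$ and:
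\begin{subequations}\label{Eq:Taylor}
\begin{align}
\|\phi-\phi^*\|&\le C\big(\|v-v^*\|+\|\zeta\|\big),\\
|L(\phi)-J(v)-\langle\lambda,\zeta\rangle|&\le C\|\zeta\|\big(\|v-v^*\|+\|\zeta\|\big).
\end{align}
\end{subequations}

If $N\to\infty$, $\mu_N\to\rho$, and $v\to v^*$, then the fields of all $N$-responses tend to $z^*$, by Lemma~\ref{Lem:Resp}(c) and (A1). The norm $\|\cdot\|_*$ metrizes weak convergence of probability measures. So there is $\delta_0\in(0,1]$ such that every $N$-response has $(v,z)\in\cO$ whenever $1/N$, $\|\mu_N-\rho\|_*$, and $\|v-v^*\|$ are at most $\delta_0$. Letting $N\to\infty$, we see that each such $v$ has a mean-field response with $(v,z)\in\cO$. By Lemma~\ref{Lem:Resp}(b), its field is $\mathsf z(v,0)$. Thus $J(v)\ge V$ and $\D J(v^*)=0$. After decreasing $\delta_0$, there is $\vartheta>0$ with:
\begin{equation}\label{Eq:Growth}
J(v)\ge V+\vartheta\|v-v^*\|^2\qquad\text{for }\|v-v^*\|\le\delta_0.
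\end{equation}

We claim that there is $\delta_1\in(0,\delta_0]$ such that for $N\ge1/\delta_1$, on the event $\Omega_N=\{\|\mu_N-\rho\|_*\le\delta_1\}$:
\begin{equation}\label{Eq:Far}
J_N(v)\ge\max\{V,J_N(v^*)\}+2\delta_1\qquad\text{for }\|v-v^*\|\ge\delta_0.
\end{equation}
Otherwise there is a sequence $N\to\infty$ with $\mu_N\to\rho$, and hence $J_N(v^*)\to V$, and there are controls $v^N$ with response fields $z^N$ such that $\|v^N-v^*\|\ge\delta_0$ and $\limsup L(v^N,z^N)\le V$. Along a subsequence, $v^N\to v$ weakly and $z^N\to z$, the field of a mean-field response to $v$. The terms of $L$ other than $\frac\beta2\|v^N\|^2$ converge. So (A1) forces $(v,z)=\phi^*$ and $\|v^N\|\to\|v^*\|$. Then $v^N\to v^*$ in norm, which is a contradiction.

On $\Omega_N$, we may therefore restrict the leader to $\|v-v^*\|\le\delta_0$, and $v_N$ lies in this ball. Hoeffding's inequality on a finite net of test functions shows that $\Prob(\Omega_N^c)$ is exponentially small. Since $v_N$, $V_N$, and $J_N(v^*)$ are uniformly bounded, $\Omega_N^c$ is negligible in the expectations below.

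\medskip
\emph{Step 3.} We expand the cost. Let $\ell_N=\int\ell\d\pi_N(\phi^*)$, which has mean zero and does not depend on $v$. Define:
\begin{align*}
\Xi_N(h)&=N^{2/3}\big(J_N(v^*+\eps h)-V-\ell_N\big),&&h\in\cU,\\
W_N(\eta)&=N^{2/3}\int\ell\d\big(\pi_N(\phi^*+\eps\eta)-\pi_N(\phi^*)\big),&&\phi^*+\eps\eta\in\cB.
\end{align*}
Work on $\Omega_N$. Let $v=v^*+\eps h$ with $\eps\|h\|\le\delta_0$, and write $\phi=(v,z)=\phi^*+\eps\eta$ for the chosen response. Lemma~\ref{Lem:Resp}(a) gives:
\[
\zeta=\int\Gamma(y,\phi)\d\pi_N(\phi)(y)+O(e_N).
\]
Testing with unit vectors of $Z^*$ shows that $\|\zeta\|\le CU_N$. Moreover, $\langle\lambda,\Gamma(\cdot,\phi)\rangle$ differs from $\ell$ by $O(\|\phi-\phi^*\|)$ in $C^r$. We insert this into~\eqref{Eq:Taylor}. With $\tau_N=N^{1/3}U_N$, we obtain $\|\eta\|\le C(\|h\|+\tau_N)$ and:
\begin{equation}\label{Eq:Exp}
\Xi_N(h)=N^{2/3}\big(J(v)-V\big)+W_N(\eta)+O\big(\tau_N\|h\|+\tau_N^2+N^{2/3}e_N\big).
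\end{equation}
By Lemma~\ref{Lem:Samp}, both $\tau_N$ and $N^{2/3}e_N$ tend to zero in $L^2$. By~\eqref{Eq:Mod}, the supremum of $|W_N|$ over $\|\eta\|\le2^j$ has $L^2$ norm at most $C2^{j/2}$. Summing over $j\ge0$ shows that
\[
R_N=\sup_\eta\frac{|W_N(\eta)|}{(1+\|\eta\|)^{3/4}}
\]
is bounded in $L^2$. Young's inequality now turns~\eqref{Eq:Exp} into:
\begin{equation}\label{Eq:Peel}
\big|\Xi_N(h)-N^{2/3}(J(v)-V)\big|\le\frac\vartheta2\|h\|^2+Y_N,\qquad
Y_N=C\big(1+R_N^{8/5}+\tau_N^2+N^{2/3}e_N\big).
\end{equation}
The sequence $Y_N$ is uniformly integrable. By~\eqref{Eq:Growth}, we have $\Xi_N(h)\ge\frac\vartheta2\|h\|^2-Y_N$, and also $|\Xi_N(0)|\le Y_N$. The point $h_N=N^{1/3}(v_N-v^*)$ satisfies $\Xi_N(h_N)\le\inf\Xi_N+\eps$. Therefore, on $\Omega_N$:
\begin{equation}\label{Eq:Rate}
\|h_N\|^2+|\Xi_N(0)|+|\inf\Xi_N|\le CY_N.
\end{equation}
Taking expectations and using $\E\ell_N=0$ gives~\eqref{Eq:Upper}.

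\medskip
\emph{Step 4.} We determine the limit of $W_N$ on a ball $\|\eta\|\le R$. We have $W_N(\eta)=\sqrt N\int G_{N,\eta}\d(\mu_N-\rho)$ for:
\[
G_{N,\eta}(x)=\eps^{-1/2}\big(\ell(y(x,\phi^*+\eps\eta))-\ell(y(x,\phi^*))\big).
\]
These functions lie in a fixed multiple of $\eps^{-1/2}\mathcal F_{\eps R}$. They satisfy the hypotheses of (P2) uniformly in $N$, their envelope is at most $CN^{1/6}$, and their means are $O(\eps^{1/2})$. The operator $\D_\phi\Theta_{\phi^*}$ is bounded into $C^r$, hence compact into $C^1$. So the ball is totally bounded for the seminorm $|\eta|_\circ=\|\D_\phi\Theta_{\phi^*}\eta\|_{C^1}$. Lemma~\ref{Lem:Env} and Taylor's formula give:
\[
\int(G_{N,\eta}-G_{N,\eta'})^2\rho\d x\le\frac C\eps\dist(\phi^*+\eps\eta,\phi^*+\eps\eta')\le C\big(|\eta-\eta'|_\circ+\eps\big).
\]

We compute the limit of the left-hand side in the charts of Step~1. Where the two parameters select the same branch, the integrand is $O(\eps)$. The set where three of the functions $u_j(\cdot,\phi^*)$ lie within $O(\eps)$ of each other has measure $O(\eps^2)$, so it contributes $O(\eps)$. Elsewhere only the two smallest functions, say $u_j$ and $u_l$, compete. By~\eqref{Eq:Branch}, the selected branches differ when $(u_l-u_j)(x,\phi^*)$ lies between
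\[
\eps\big(a(y_j,\eta)-a(y_l,\eta)\big)+O(\eps^2)\qquad\text{and}\qquad\eps\big(a(y_j,\eta')-a(y_l,\eta')\big)+O(\eps^2).
\]
There $(G_{N,\eta}-G_{N,\eta'})^2=\eps^{-1}(\ell(y_j)-\ell(y_l))^2+O(1)$. Since $|\nabla_x(u_l-u_j)|=|[p_{\phi^*}]|\ne0$ on the tie set, the coarea formula yields:
\[
\int(G_{N,\eta}-G_{N,\eta'})^2\rho\d x\longrightarrow\int_\Sigma\frac{[\ell]^2}{|[p_{\phi^*}]|}\big|[a(\cdot,\eta-\eta')]\big|\rho\d\mathcal H^{d-1}.
\]
As $G_{N,0}=0$, the covariances converge, and (P3) applies. Thus $W_N$ is asymptotically equicontinuous for $|\cdot|_\circ$. On every ball of $\cU$, the process $h\mapsto W_N(Sh)$ converges in distribution, in the supremum norm, to the process $W$ of the theorem. The paths of $W$ are uniformly continuous on balls for $|S\,\cdot|_\circ$ and for $\sigma$. Since $\D_\phi\Theta_{\phi^*}S$ is compact, they are weakly sequentially continuous.

The parameter $\eta$ in~\eqref{Eq:Exp} satisfies $\|\eta-Sh\|\le C(\eps\|h\|^2+\tau_N)$, because $\mathsf z$ is $C^2$. Equicontinuity and the Taylor expansion of $J$ give, for each $R$:
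\begin{equation}\label{Eq:Local}
\sup_{\|h\|\le R}\big|\Xi_N(h)-\tfrac12\langle Hh,h\rangle-W_N(Sh)\big|\to0\quad\text{in probability}.
\end{equation}
Hence $\Xi_N\to\Xi$ in distribution on every ball.

\medskip
\emph{Step 5.} We study the limit problem. The process $W(R\,\cdot)$ has the law of $\sqrt R\,W$. By (P4), for every $t>0$ the probability that $\sup_{\|h\|\le R}|W(h)|\ge tR^2$ decays exponentially in $R^3$. Summing over dyadic radii and using the coercivity of $H$, we find:
\begin{equation}\label{Eq:Tail}
\Prob\big(\Xi(h)\le1\text{ for some }\|h\|\ge R\big)\le Ce^{-R^3/C}.
\end{equation}
Since $\Xi(0)=0$, minimizing sequences are almost surely bounded. Their weak limits are minimizers. Along a weakly convergent minimizing sequence $W$ converges, hence so does $\langle Hh,h\rangle$, and the convergence holds in norm.

For uniqueness we use a variant of~\cite[Lemma~2.6]{KP}. Let $\mathcal K$ be the covariance of $W$, and fix $h_0$ with $\sigma(h_0)>0$. Write $W=W'+g\,\mathcal K(\cdot,h_0)$, where the normal variable $g=W(h_0)/\sigma(h_0)$ is independent of $W'$. Given $W'$, the value $\min\Xi$ is a concave function of $g$, and $\mathcal K(h,h_0)$ is a supergradient for each minimizer $h$. A concave function is differentiable almost everywhere. So almost surely all minimizers have the same value of $\mathcal K(\cdot,h_0)$. This is trivially true if $\sigma(h_0)=0$.

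We let $h_0$ run through a countable dense set. Any two minimizers $h,h'$ then satisfy $\mathcal K(h,\cdot)=\mathcal K(h',\cdot)$, and hence $\sigma(h-h')=0$. So $W$ is constant on the segment between them, and strict convexity of the quadratic term gives $h=h'$. In particular, every minimizing sequence converges in norm to $\hat h$.

If $\sigma(h_0)>0$, then $s\mapsto W(sh_0)$ is a nondegenerate Brownian motion. It falls below any parabola through the origin for some small $s$. So $\cG>0$ and $\hat h\ne0$. A nonzero Gaussian vector with the tails~\eqref{Eq:Tail} would be deterministic, whereas the law of $\hat h$ is symmetric. This proves (c).

\medskip
\emph{Step 6.} We prove the remaining assertions.

\emph{a)} Let $\mathcal C\subset\cU$ be closed. If $h_N\in\mathcal C$ and $\|h_N\|\le R$, then the infimum of $\Xi_N$ over $\mathcal C\cap\{\|h\|\le R\}$ exceeds the infimum over $\{\|h\|\le R\}$ by at most $\eps$. If these two infima agree for $\Xi$ and $\|\hat h\|\le R$, then $\hat h\in\mathcal C$ by Step~5. The portmanteau theorem gives:
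\[
\limsup_N\Prob(h_N\in\mathcal C)\le\Prob(\hat h\in\mathcal C)+\Prob(\|\hat h\|>R)+\limsup_N\Prob(\|h_N\|>R).
\]
By~\eqref{Eq:Rate} and~\eqref{Eq:Tail}, the last two terms vanish as $R\to\infty$. So $h_N\to\hat h$ in distribution, and the same truncation gives $\inf\Xi_N\to-\cG$. By Step~4, both $N^{1/3}(\phi_N-\phi^*)-Sh_N$ and $\Xi_N(0)$ tend to zero in probability. Since $N^{2/3}(J_N(v^*)-V_N)=\Xi_N(0)-\inf\Xi_N$, assertion (a) follows.

\emph{b)} By~\eqref{Eq:Rate}, the sequence $\inf\Xi_N$ is uniformly integrable. Hence $N^{2/3}(\E V_N-V)=\E\inf\Xi_N\to-\E\cG$, and this limit is finite. It remains to show that $\inf_h\E\,\Xi_N(h)\to0$. For large $R$ and $N$, inequalities~\eqref{Eq:Growth}, \eqref{Eq:Far}, and~\eqref{Eq:Peel} give $\E\,\Xi_N(h)\ge0$ for all $\|h\|>R$. The supremum in~\eqref{Eq:Local} is uniformly integrable, by~\eqref{Eq:Peel} and the bound on $R_N$, and $W_N(Sh)$ is centered. So $\E\,\Xi_N(h)\to\frac12\langle Hh,h\rangle$ uniformly on $\|h\|\le R$.

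\emph{d)} Let $\Sigma=\emptyset$. By Step~1, near $\supp\rho\times\{\phi^*\}$ the minimizer is unique and $y(x,\phi)$ is $C^{r+1}$. After shrinking $\cO$, the error $e_N$ in Step~3 can be replaced by $C/N$, and $|W_N(\eta)|\le CN^{1/3}\|\mu_N-\rho\|_*\|\eta\|$. So~\eqref{Eq:Peel} and~\eqref{Eq:Rate} hold with
\[
Y_N=CN^{2/3}\big(U_N^2+\|\mu_N-\rho\|_*^2+1/N\big).
\]
Its mean is $O(N^{-1/3})$, which proves (d). \qed

\subsection{Proof of Theorem~\ref{Th:Upper}}

For $K=0$ all responses have $b=c=0$, and $\bar\Gamma(v,(0,0,m))=\bar z(v)$ does not depend on $m$. By Lemma~\ref{Lem:Env}, the map $\bar z$ is Lipschitz on bounded sets. Put $\mathsf z(v,\zeta)=\bar z(v)+\zeta$ and $\lambda=\D_zL(\phi^*)$. Since $L$ is smooth, the estimates~\eqref{Eq:Taylor} hold for all such fields near $\phi^*$. The growth assumption implies (A1) and~\eqref{Eq:Growth}. The rest of Step~2 and all of Step~3 use nothing else, and they give~\eqref{Eq:Upper}. \qed

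\section{An Example}\label{Sec:4}

\subsection{Setup}

We take the objectives from~\cite[Section~5]{HST} and replace the moment $\tilde m(\xi)=\xi$ by the periodic moment $\tilde m(\xi)=\sin\xi^1$, where $\xi^1$ is the first coordinate. The dimension $d$ is arbitrary, the control is scalar, $T=1$, and $\rho$ is uniform on $\{|\xi^1|\le\frac12\}$. The running costs of the followers and of the leader are:
\[
-\frac12(\sin\xi^1-v)^2+\frac\gamma2|w|^2\qquad\text{and}\qquad\frac12\big(\sin(2\pi t)+m-v\big)^2+\frac\beta2v^2.
\]
The latter has the form of Section~\ref{Sec:3} with $\beta+1$ in place of $\beta$. The interaction is $K=\kappa K_0$ for an arbitrary smooth kernel $K_0$.

\begin{corollary}\label{Cor}
Fix $K_0$ and $\gamma\ne4/\pi^2$. If $\beta$ is sufficiently large and $|\kappa|$ is sufficiently small, then (A1)--(A3) hold.
\begin{enumerate}
\item[(a)] For $\gamma>4/\pi^2$ we have $\Sigma=\emptyset$, and the expected regret of $v^*$ is $O(1/N)$.
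\item[(b)] For $\gamma<4/\pi^2$ we have $\sigma\not\equiv0$, and the expected regret is asymptotic to a positive multiple of $N^{-2/3}$. If $d=1$, the limit is given by~\eqref{Eq:Chernoff}.
\end{enumerate}
\end{corollary}

\subsection{Proof of Corollary~\ref{Cor}}

\emph{Step 1.} We verify the conditions of (A2) at $\phi=0$. Along solutions of~\eqref{Eq:Ham} all coordinates but the first are constant, so we may take $d=1$ and work on $\R$. The action and its Euler--Lagrange equation are:
\[
\frac12\int_0^1\big(\gamma\dot X^2-\sin^2X\big)\d t,\qquad\gamma\ddot X=-\frac12\sin2X,\quad\dot X(1)=0.
\]
The derivative of $x_0(y)$ is $Y(0)$, where $\gamma\ddot Y=-Y\cos2X$, $Y(1)=1$, and $\dot Y(1)=0$. The second variation is $\int_0^1(\gamma\dot\chi^2-\chi^2\cos2X)\d t$ for $\chi(0)=0$, and the best constant in $\int\dot\chi^2\ge C\int\chi^2$ is $\pi^2/4$. For $\gamma>4/\pi^2$ the action is therefore uniformly convex. The minimizer is unique, and $Y(0)\ne0$, since otherwise the second variation would vanish at $Y$.

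Let $\gamma<4/\pi^2$. Then $X\equiv0$ is not a minimizer. By symmetry, it suffices to consider a minimizer $X$ starting at $x\in[0,\frac12]$. The distance of $X(t)$ from $\pi\mathbb Z$ defines a path in $[0,\frac\pi2]$ with the same initial state and the same cost. So this path solves the equation too. If it touched $0$ or $\frac\pi2$ at a time in $(0,1]$, it would do so with zero velocity and would be constant, which is impossible. Hence $0<X<\frac\pi2$ on $(0,1]$, up to a change of sign if $x=0$.

There is only one such minimizer, by the convexity argument of~\cite{DS}. Indeed, $s\mapsto-\sin^2\sqrt s$ is strictly convex on $[0,\pi^2/4]$. For two different minimizers $X_1,X_2$, the path $\sqrt{(X_1^2+X_2^2)/2}$ would thus have a smaller cost. So the minimizer is unique for $x\ne0$, and for $x=0$ there are exactly two, $\pm X^+$.

Suppose that $Y$ has a largest zero $t_0\in[0,1)$. The function $\gamma(\dot YX-Y\dot X)$ vanishes at $t=1$, and its derivative $Y(\frac12\sin2X-X\cos2X)$ is positive on $(t_0,1)$. So it is negative at $t_0$. But there it equals $\gamma\dot Y(t_0)X(t_0)\ge0$. This contradiction shows that $Y(0)>0$.

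We return to general $d$. By Step~1 of the proof of Theorem~\ref{Th:Main}, the conditions of (A2) persist for small $(v,b,c)$. The splitting set stays empty in case (a). In case (b) it is a graph close to $\{\xi^1=0\}$, hence a single point if $d=1$.

\medskip
\emph{Step 2.} We verify (A1) and (A3). For $\|v\|,|\kappa|\le1$ the costates of all responses are uniformly bounded, so $\|(b,c)\|\le C|\kappa|$. The first two components of $z=\bar\Gamma(v,z)$ read $(b,c)=\kappa\bar\Gamma_0(v,b,c)$, where $\bar\Gamma_0$ is $C^2$ near zero and independent of $\kappa$ and $m$. By the implicit function theorem, the mean-field response is unique for small $(v,\kappa)$, and its moment $m(v,\kappa)$ is $C^2$. By symmetry, $m(0,0)=0$. The operator $I-\D_z\bar\Gamma$ is block triangular with diagonal blocks $I-O(\kappa)$ and $I$, so its inverse is uniformly bounded.

The control $v=0$ costs at most $2$, while any $v$ costs at least $\frac\beta2\|v\|^2$. So only controls with $\|v\|\le2/\sqrt\beta$ compete. On a small ball independent of $\beta$ and $\kappa$, the Hessian of $J$ is at least $(\beta-C)I$. For large $\beta$ this gives (A1) and (A3).

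\medskip
\emph{Step 3.} We evaluate~\eqref{Eq:Sigma} in case (b). Since $\bar\Gamma$ does not depend on $m$, and the first two components of $\Gamma$ are $O(\kappa)$:
\[
\ell(y)=\int_0^1\big(\sin(2\pi t)+m^*-v^*\big)\sin X^1\d t+O(\kappa),\qquad
a(y,Sh)=\int_0^1h\sin X^1\d t+O(\kappa\|h\|).
\]
As $\beta\to\infty$ and $\kappa\to0$ we have $\phi^*\to0$. Hence, uniformly on $\Sigma$:
\[
[\ell]\to2\int_0^1\sin(2\pi t)\sin X^+\d t,\qquad[a(\cdot,Sh)]\to2\int_0^1h\sin X^+\d t.
\]
The second limit is positive for $h\equiv1$. The path $X^+$ is strictly concave with $\dot X^+(1)=0$, so it is strictly increasing. The first limit therefore equals
\[
2\int_0^{1/2}\sin(2\pi t)\big(\sin X^+(t)-\sin X^+(t+\tfrac12)\big)\d t<0.
\]
Thus $\sigma\not\equiv0$. The statements on the expected regret follow from Theorem~\ref{Th:Main} and the uniform integrability in~\eqref{Eq:Rate}. \qed

\medskip
For $\kappa=0$, the bounds of Step~2 also give quadratic growth on all of $\cU$. So the exponent in Theorem~\ref{Th:Upper} cannot be improved in any dimension.

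\section{Outlook}

Under (A1)--(A3), the leader's optimization and the mean-field limit commute to leading order. If the seminorm~\eqref{Eq:Sigma} is nonzero, the leading error in the control comes from the followers within distance $O(N^{-1/3})$ of the shock, and it exceeds the scale of the central limit theorem.

Several questions remain open. We have not obtained a limit law when a shock ends at a conjugate point inside the population. In that case Theorem~\ref{Th:Upper} gives an upper bound, and only for $K=0$. The proofs also use a compact state space and independent initial states. Finally, noise in the followers' dynamics smooths the shock, and it would be interesting to find the noise level at which Gaussian fluctuations return.

\appendix
\section{Empirical Processes}\label{App}

We use the following results. Write $\mathbb G_NG=\sqrt N\int G\d(\mu_N-\rho)$. A bracket of size $s$ is a set $\{G:G_-\le G\le G_+\}$ with $\|G_+-G_-\|_{L^2(\rho)}\le s$.

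\begin{enumerate}
\item[(P1)] On a torus of dimension $k$, the unit ball of $C^r$ has an $s$-net in $C^1$ with at most $\exp(Cs^{-k/(r-1)})$ elements. This is the Kolmogorov--Tikhomirov bound~\cite[Theorem~2.7.1]{VW}, applied to the functions and their first derivatives.

\item[(P2)] Let a class $\mathcal F$ of measurable functions have an envelope of $L^2(\rho)$ norm at most $\theta$. Suppose that for each $s\in(0,1]$ it is covered by $\exp(Cs^{-2/3})$ brackets of size $s\theta$. Then $\E\sup_{\mathcal F}|\mathbb G_NG|^2\le C'\theta^2$, where $C'$ depends only on $C$. See~\cite[Corollary~19.35]{vdV} for the first moment and~\cite[Theorem~2.14.5]{VW} for the passage to the second.

\item[(P3)] Let classes $\{G_{N,\eta}\}$ be indexed by a totally bounded semimetric space. Suppose that they satisfy the hypotheses of (P2) with fixed $\theta$ and $C$, with envelopes of supremum norm $o(\sqrt N)$. Suppose that $\|G_{N,\eta}-G_{N,\eta'}\|_{L^2(\rho)}\to0$ uniformly as $N\to\infty$ and the distance of $\eta,\eta'$ tends to zero, and that the covariances converge pointwise. Then $\eta\mapsto\mathbb G_NG_{N,\eta}$ is asymptotically uniformly equicontinuous in probability and converges in distribution, in the supremum norm, to a tight centered Gaussian process. The paths of the limit are uniformly continuous for the given semimetric and for the standard deviation of the increments. See~\cite[Theorem~19.28]{vdV} and~\cite[Section~1.5]{VW}.

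\item[(P4)] A separable centered Gaussian process with bounded paths satisfies $\Prob(\sup|W|\ge t)\le Ce^{-t^2/C}$ for some $C$. This follows from Borell's inequality~\cite[Proposition~A.2.1]{VW}.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BHWY} A.~Bensoussan, Z.~Huang, S.~Wang, and S.~C.~P. Yam. On convergence rates of general $N$-player Stackelberg games to their mean field limits. arXiv:2510.02380, 2025.

\bibitem{CJMS} P.~Cardaliaguet, J.~Jackson, N.~Mimikos-Stamatopoulos, and P.~E. Souganidis. Sharp convergence rates for mean field control in the region of strong regularity. arXiv:2312.11373, 2023.

\bibitem{CDM} G.~Carlier, A.~Delalande, and Q.~M\'erigot. Quantitative stability of the pushforward operation by an optimal transport map. \emph{Found. Comput. Math.}, 2024.

\bibitem{Chernoff} H.~Chernoff. Estimation of the mode. \emph{Ann. Inst. Statist. Math.}, 16:31--41, 1964.

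\bibitem{DLR} F.~Delarue, D.~Lacker, and K.~Ramanan. From the master equation to mean field game limit theory: a central limit theorem. arXiv:1804.08542, 2018.

\bibitem{DS} J.~I. D\'iaz and J.~E. Sa\'a. Existence et unicit\'e de solutions positives pour certaines \'equations elliptiques quasilin\'eaires. \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 305:521--524, 1987.

\bibitem{FLOS} M.~Fornasier, S.~Lisini, C.~Orrieri, and G.~Savar\'e. Mean-field optimal control as Gamma-limit of finite agent controls. arXiv:1803.04689, 2018.

\bibitem{HST} M.~Herty, S.~Steffensen, and A.~Th\"unen. Multiscale control of Stackelberg games. arXiv:2011.03405, 2020.

\bibitem{HK} R.~Hu and B.~Kong. Endogenous reinsurance pricing in large competitive insurance markets: finite-player and mean field analysis. arXiv:2606.27150, 2026.

\bibitem{KP} J.~Kim and D.~Pollard. Cube root asymptotics. \emph{Ann. Statist.}, 18:191--219, 1990.

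\bibitem{MB} J.~Moon and T.~Ba\c{s}ar. Linear quadratic mean field Stackelberg differential games. \emph{Automatica}, 97:200--213, 2018.

\bibitem{Munoz} S.~Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062, 2026.

\bibitem{Prasad} K.~Prasad. Price asymptotics. \emph{Rev. Econ. Design}, 12:21--32, 2008.

\bibitem{Segal} I.~Segal. Optimal pricing mechanisms with unknown demand. \emph{Amer. Econ. Rev.}, 93:509--529, 2003.

\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}

\end{document}
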